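\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Erasing the Accepted Sample: A One-Inequality Proof of the
Master Theorem for Direct Message Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct message approximation (DMA) replaces a sum-product message by a
tractable density. The master theorem of Herbrich et al.\ (2026) bounds the
resulting KL error of the marginal by a multiple of the KL error of the
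message. We show that this theorem is a single instance of Gibbs'
inequality: its slack is the KL divergence between the outputs of two
rejection samplers that erase whatever they accept. The proof is one
displayed calculation, keeps the original constant, and determines the cases
of equality. We also give a short proof of the companion $O(1/r^2)$ bound
for the backward message of the product factor. One explicit comparison
density replaces the three lemmas of the original argument. It yields an
absolute constant and needs only the denominator to be concentrated.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the sum-product algorithm, the marginal of a variable is proportional to
the product of the two messages on any edge at that variable \citep{KFL}.
Call the factor-to-variable message $m$ and the opposite message $w$.
DMA, introduced by \citet{DMA}, substitutes an approximation $\hat m$ for
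$m$, so that the marginal $p=wm/Z$ becomes $\hat p=w\hat m/\hat Z$.
Their main result, the \emph{master theorem}, is
\begin{equation}
  \KL{p}{\hat p}\;\le\;\frac{\|w\|_\infty}{Z}\,\KL{m}{\hat m}.
  \label{eq:intro}
\end{equation}

\paragraph{Three existing routes to the bound.}
Besides the original proof, two older arguments give \eqref{eq:intro}.
Each of the three first establishes an intermediate formula and then
estimates its parts.
\begin{enumerate}
\item \textbf{Bregman decomposition.}
\citet{DMA} express the marginal error as a difference of two Bregman
terms, discard one, and bound the other pointwise.
\item \textbf{Variational formula.}
The perturbation argument of \citet{HS} represents entropy as an infimum of
integrals and compares these integrals under two measures.
\item \textbf{Post-selection.}
One can read $w/\|w\|_\infty$ as an acceptance probability, condition on
each outcome, expand by the chain rule, and discard two of the three terms.
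This is the classical case of an argument of \citet{VP}.
\end{enumerate}

\paragraph{Our proposal.}
We borrow the acceptance probability from the third route but do not
condition on the outcome. Draw a sample from $m$, report it if it is
\emph{rejected}, and report a blank symbol if it is accepted. Do the same
with $\hat m$. The KL divergence between the two reports, written out from
its definition, is the slack in \eqref{eq:intro} multiplied by
$Z/\|w\|_\infty$. Since a KL divergence is nonnegative, the theorem follows.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Master theorem (Section~\ref{sec:master}).}
We prove \eqref{eq:intro} in full generality from one use of
$\mathrm{KL}\ge0$, with no Bregman divergence, variational formula, chain
rule or data-processing inequality.
\item \textbf{Product backward message (Section~\ref{sec:product}).}
The second guarantee of \citet{DMA} concerns an improper message, and its
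proof runs to several pages. We prove a stronger statement by averaging one
explicit log-density ratio.
\end{enumerate}

Section~\ref{sec:related} compares these arguments with earlier ones.
Appendix~\ref{app:background} proves the two textbook facts that we use, and
Appendix~\ref{app:proofs} proves the results.

\section{Marginal Error from Message Error}
\label{sec:master}

\paragraph{Notation.}
Fix an edge $(f,X_j)$. We abbreviate the exact normalised message
$m_{f\to X_j}$ to $m$, its approximation to $\hat m$, and the incoming
message $m_{X_j\to f}$ to $w$. Densities refer to a common $\sigma$-finite
measure on the state space. Put
\[
  Z=\int wm,\qquad \hat Z=\int w\hat m,\qquad
  p=\frac{wm}{Z},\qquad \hat p=\frac{w\hat m}{\hat Z}.
\]
These marginals are defined when $0<Z,\hat Z<\infty$, which is understood
throughout.

\subsection{Master Theorem and Equality Cases}

\begin{theorem}[DMA Master Theorem; Herbrich et al., Theorem 2.3]
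\label{thm:master}
Let $m$ and $\hat m$ be probability densities with
$\delta:=\KL{m}{\hat m}<\infty$, and let $w\ge0$ be measurable. Then
\begin{equation}
  \KL{p}{\hat p}\;\le\;\frac{\|w\|_\infty}{Z}\,\delta .
  \label{eq:master}
\end{equation}
\end{theorem}

\paragraph{Proof.}
See Appendix~\ref{app:master}.

\paragraph{Interpretation.}
Of the total divergence $\delta$, the amount
$(Z/\|w\|_\infty)\,\KL{p}{\hat p}$ is lost when accepted samples are erased,
and no more than $\delta$ can be lost. Neither the DMA consistency condition
on $\hat m$ nor the normalisation of $w$ plays a role, so we have left both
out of the hypotheses.

\begin{corollary}[Equality Cases]
\label{cor:equality}
For bounded $w$, equality holds in \eqref{eq:master} if and only if
$m=\hat m$ almost everywhere on $\{w<\|w\|_\infty\}$.
\end{corollary}

Thus the constant is attained when $w$ is uniform on an interval outside
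which the two messages agree. For Gaussian $w$, the inequality is strict
unless $\delta=0$.

\section{The Product Factor}
\label{sec:product}

\subsection{Backward Message and Truncated Reference}

\paragraph{Factor definition.}
The product factor imposes $z=xy$. Let its incoming messages from $Y$ and
from the output be $\N(\mu_y,\sigma_y^2)$ and $\N(\mu_z,\sigma_z^2)$, with
nonzero means and positive variances. Their signal-to-noise ratios are
$r_y=|\mu_y|/\sigma_y$ and $r_z=|\mu_z|/\sigma_z$. The exact message to $X$
has infinite mass, so \citet[Appendix B.5]{DMA} measure error against the
probability density
\begin{equation}
  \tilde m(x)\;\propto\;\int_{|y|\ge|\mu_y|/2}
     \N(xy;\mu_z,\sigma_z^2)\,\N(y;\mu_y,\sigma_y^2)\dd y .
  \label{eq:reference}
\end{equation}

\paragraph{Backward message.}
For $i\in\{y,z\}$ let $\tau_i=\mu_i/\sigma_i^2$ and $\rho_i=1/\sigma_i^2$.
We take the formula in their Proposition 3.2 as the definition of the
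approximate message:
\begin{equation}
  \hat m=\N\Bigl(\frac{\tau_y\tau_z}{\lambda},\frac{D}{\lambda^2}\Bigr),
  \qquad
  \lambda=\frac{\tau_y^4\rho_z}{\rho_y(\tau_y^2+\rho_y)},
  \qquad
  D=\tau_z^2\rho_y+\tau_y^2\rho_z+\rho_y\rho_z .
  \label{eq:natural}
\end{equation}
Write $\eta=1/r_y$, $\xi=1/r_z$, $a=\mu_z/\mu_y$ and $b=1+\eta^2$. Then
$\lambda=\tau_y^2\rho_z/(b\rho_y)$ and $D=\tau_y^2\tau_z^2(\eta^2+b\xi^2)$,
so
\begin{equation}
  \hat m=\N\bigl(ab,\;a^2(b^2\eta^2+b^3\xi^2)\bigr).
  \label{eq:message}
\end{equation}

\subsection{A Guarantee Uniform in the Numerator}

\begin{theorem}[Uniform Bound for the Product Backward Message]
\label{thm:product}
There is an absolute constant $C$ such that, for all $r_y\ge2$ and $r_z>0$,
\[
  \KL{\tilde m}{\hat m}\;\le\;C\,r_y^{-2}.
\]
\end{theorem}

\paragraph{Proof.}
See Appendix~\ref{app:product}.

\paragraph{Interpretation.}
Theorem 3.3 of \citet{DMA} states the bound $C_\kappa r^{-2}$ under the
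hypotheses $r=\min(r_y,r_z)\ge2$ and $\kappa^{-1}\le r_y/r_z\le\kappa$.
Theorem~\ref{thm:product} contains it because $r\le r_y$. The dependence on
$\kappa$ disappears because we compare with a joint law that is Gaussian in
$(x,1/y)$. The noise level $\xi$ of the numerator then cancels from the
density ratio.

\section{Related Work}
\label{sec:related}

In the first four paragraphs, $w$ is scaled so that $\|w\|_\infty=1$.

\paragraph{The original proof.}
With $B(s,t)=s\log(s/t)-s+t$, \citet[Appendix B.2]{DMA} verify that
\[
  Z\,\KL{p}{\hat p}=\int w\,B(m,\hat m)-B(Z,\hat Z).
\]
They use $B\ge0$ once to drop the last term and again to replace $w$ by $1$,
and then evaluate the remaining integral. Our proof does not add and
subtract the linear terms in $B$, and it makes one estimate.

\paragraph{Bounded perturbations of a measure.}
The argument of \citet{HS} rests on the formula
$\mathrm{Ent}_\mu(h)=\inf_{t>0}\int B(h,t)\dd\mu$, which gives
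$\mathrm{Ent}_\nu(h)\le\|\mathrm d\nu/\mathrm d\mu\|_\infty\,
\mathrm{Ent}_\mu(h)$. The choice $\mu=\hat m$, $\nu=\hat p$, $h=m/\hat m$
turns this into \eqref{eq:master}. The inequality itself is therefore
classical.

\paragraph{Post-selection.}
\citet[eq.~(22)]{VP} show that relative entropy does not increase on average
over the outcomes of a quantum measurement. For an accept/reject
measurement, the classical counterpart comes from applying the chain rule
\citep{CT} to the sample and the decision in both orders:
\[
  \delta=\KL{\mathrm{Ber}(Z)}{\mathrm{Ber}(\hat Z)}
        +Z\,\KL{p}{\hat p}+(1-Z)\,\KL{q}{\hat q},
\]
where $q$ and $\hat q$ are the laws conditional on rejection. This is the
closest antecedent of our proof. The first and third terms add up to our
single divergence. Writing that divergence down directly removes the joint
law, both uses of the chain rule, and the conditional laws $q$ and $\hat q$.

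\paragraph{Stability of Bayesian posteriors.}
Inequality \eqref{eq:master} also describes the effect of changing a prior
$m$ under a fixed likelihood $w$. In that setting \citet{Sprungk} gives a
bound involving both directions of the prior KL, and \citet{CL} give one
with additional terms of order $\sqrt\delta$.

\paragraph{Ratios of Gaussians.}
\citet{Hinkley} and \citet{DR} study normal approximations to the
distribution function of such a ratio. For the KL bound,
\citet[Appendix B.5]{DMA} insert a moment-matched Gaussian, estimate moment
error and non-Gaussianity separately, and split the integrals into central
and tail regions. The idea of passing to a joint law and then marginalising
is taken from their non-Gaussianity lemma. What we add is a comparison law
whose marginal is exactly $\hat m$.

\section{Discussion and Conclusions}

\paragraph{Summary.}
Both DMA error bounds follow from Gibbs' inequality once the state space is
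suitably enlarged. The master theorem needs one extra point, and the product
bound needs one extra coordinate.

\paragraph{Limitations.}
The earlier proofs of the master theorem were already short, and they
discard the same remainder in two pieces. The saving there comes from
recognising that remainder as one divergence. We know of no earlier proof in
this form, though an observation so elementary may be folklore. The larger
saving, and the stronger bound, concern the product factor. We do not
compute the constant $C$, and we do not revisit the consistency corollaries
or experiments of \citet{DMA}.

\paragraph{Future directions.}
The comparison in Appendix~\ref{app:product} exploits the fact that $x$ is
Gaussian given $y$. Other factors with this property may admit similarly
uniform bounds.

\appendix

\section*{Appendix Overview}

\begin{tabular}{@{}lp{0.88\linewidth}@{}}
\textbf{A} & \textbf{Background}: Gibbs' inequality and its consequence for
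marginals.\\[2pt]
\textbf{B} & \textbf{Proofs}: the master theorem, its equality cases, and
the product bound.
\end{tabular}

\section{Background (Two Standard Facts)}
\label{app:background}

Both facts can be found in \citet{CT}. Theorem~\ref{thm:master} uses only
the first.

\paragraph{Gibbs' inequality.}
For probability densities $f$ and $g$, the bound $\log t\le t-1$ gives
\[
  \KL{f}{g}=\int_{f>0}f\log\frac fg\;\ge\;\int_{f>0}(f-g)\;\ge\;0,
\]
with equality throughout exactly when $f=g$ almost everywhere. The same
bound shows that the negative part of $f\log(f/g)$ is at most $g$. A finite
KL integral therefore converges absolutely.

\paragraph{Marginalisation.}
Let $F$ and $G$ be probability densities on $\mathbb R^2$ with
$\KL{F}{G}<\infty$ and $x$-marginals $f$ and $g>0$. Then
$H(x,y)=G(x,y)f(x)/g(x)$ is a probability density, and
\begin{equation}
  \KL{F}{G}-\KL{f}{g}=\KL{F}{H}\ge0 .
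  \label{eq:marginalise}
\end{equation}

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:master} (DMA Master Theorem)}
\label{app:master}

For unbounded $w$ there is nothing to prove: either $\delta>0$ and the bound
is infinite, or $\delta=0$ and $p=\hat p$.

\begin{proof}
Scaling $w$ changes neither side of \eqref{eq:master}, so let
$\|w\|_\infty=1$. The nonnegative functions $(1-w)m$ and $(1-w)\hat m$ have
masses $1-Z$ and $1-\hat Z$. Complete them to probability measures $P$ and
$\hat P$ by placing the missing masses $Z$ and $\hat Z$ at one extra point.
Then
\begin{equation}
  0\;\le\;\KL{P}{\hat P}
  \;=\;\int(1-w)\,m\log\frac{m}{\hat m}+Z\log\frac{Z}{\hat Z}
  \;=\;\delta-Z\,\KL{p}{\hat p},
  \label{eq:slack}
\end{equation}
since by definition
$Z\,\KL{p}{\hat p}=\int wm\log(m/\hat m)-Z\log(Z/\hat Z)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:equality} (Equality Cases)}

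\begin{proof}
By \eqref{eq:slack}, equality means $P=\hat P$. Both measures have mass one,
so this holds exactly when they agree away from the extra point, that is,
when $(1-w)(m-\hat m)=0$ almost everywhere.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:product}
(Uniform Bound for the Product Backward Message)}
\label{app:product}

\paragraph{Outline of the proof.}
We exhibit $\tilde m$ and $\hat m$ as marginals of explicit densities $F$
and $G$, and average $\log(F/G)$. Only the integrals in the next lemma
occur. Below, $\varphi$ is the standard normal density, and every $O(\cdot)$
has an absolute constant valid on the whole range $0<\eta\le1/2$.

\begin{lemma}[Truncated Inverse Moments]
\label{lem:moments}
For $k\in\{-1,0,1,2,3\}$, let $\omega_k(t)=|1+t|^{-k}$ if $|1+t|\ge1/2$, and
$\omega_k(t)=0$ otherwise. Put
$I_{j,k}=\int u^j\omega_k(\eta u)\varphi(u)\dd u$. Then
\[
  I_{0,k}=1+O(\eta^2),\qquad I_{1,k}=O(\eta),\qquad
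  I_{2,k}=1+O(\eta^2),\qquad 1/I_{0,k}=1+O(\eta^2).
\]
\end{lemma}

\begin{proof}
We have $\omega_k(t)=1-kt+O(t^2)$ on the entire real line. For $|t|\le1/2$
this is Taylor's theorem. For $|t|>1/2$, both $\omega_k(t)$ and $|1-kt|$ are
at most $8(1+|t|)\le48t^2$. Set $t=\eta u$ and integrate against
$u^j\varphi(u)$. The first three claims follow because odd Gaussian moments
vanish. For the last, $1+\eta u\in[1/2,3/2]$ when $|u|\le1$, so
$I_{0,k}\ge(2/3)^3\int_{-1}^1\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Replacing $x$ by $x/a$ and $y$ by $y/\mu_y$ preserves the KL divergence. By
\eqref{eq:reference} and \eqref{eq:message}, we may therefore take
$\mu_y=\mu_z=1$, $\sigma_y=\eta$ and $\sigma_z=\xi$.

\emph{Step 1: Two joint densities.}
With $c$ a normalising constant, define for $y\ne0$
\begin{align*}
  F(x,y)&=c^{-1}\,\N(xy;1,\xi^2)\,\N(y;1,\eta^2)\,
          \mathbf 1_{\{|y|\ge1/2\}},\\
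  G(x,y)&=\N(x;1/y,b^3\xi^2)\,\N(1/y;b,b^2\eta^2)\,y^{-2}.
\end{align*}
The $x$-marginal of $F$ is $\tilde m$. Substituting $s=1/y$ shows that the
$x$-marginal of $G$ is the Gaussian convolution
$\N(b,b^2\eta^2+b^3\xi^2)=\hat m$. By \eqref{eq:marginalise}, it suffices to
prove $\KL{F}{G}=O(\eta^2)$.

\emph{Step 2: Their ratio.}
Put $u=(y-1)/\eta$ and $v=(xy-1)/\xi$. Since
$\mathrm dx\dd y=\xi\eta\,|y|^{-1}\dd u\dd v$, the pair $(u,v)$ has density
$c^{-1}\omega_1(\eta u)\varphi(u)\varphi(v)$ under $F$. Hence $c=I_{0,1}$,
the variable $v$ is standard normal and independent of $u$, and
\begin{equation}
  \mathbb E_F\bigl[u^j|y|^{-\ell}\bigr]=I_{j,\ell+1}/c
  \qquad(j=0,1,2;\ \ell=-1,0,2).
  \label{eq:expectations}
\end{equation}
Moreover $x-1/y=\xi v/y$ and, as $b=1+\eta^2$, also
$1/y-b=-b\eta\,(u+\eta/b)/y$. On the support of $F$ this gives
\begin{equation}
  \log\frac FG=\log\frac{b^{5/2}}{c}+2\log|y|
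   +\frac{(u+\eta/b)^2+v^2/b^3}{2y^2}-\frac{u^2+v^2}{2},
  \label{eq:ratio}
\end{equation}
in which $\xi$ no longer appears.

\emph{Step 3: Averaging.}
All four terms of \eqref{eq:ratio} are integrable under $F$, because
$|y|\ge1/2$. Apply \eqref{eq:expectations} and Lemma~\ref{lem:moments}. The
first term is $O(\eta^2)$. As $\log|y|\le|y|-1$, the second has mean at most
$2(I_{0,0}/c-1)=O(\eta^2)$. The two fractions have means
\[
  \frac{I_{2,3}+2(\eta/b)I_{1,3}+(\eta^2/b^2+b^{-3})I_{0,3}}{2c}
  \qquad\text{and}\qquad
  \frac{I_{2,1}+I_{0,1}}{2c}.
\]
Each equals $1+O(\eta^2)$, so their difference is $O(\eta^2)$. Therefore
$\KL{F}{G}\le C\eta^2=C\,r_y^{-2}$.
\end{proof}

\begin{remark}[The Conditioned Ratio]
The lemmas in Appendix B.5 of \citet{DMA} calculate with the ratio of the
two Gaussian inputs conditioned on $|Y|\ge|\mu_y|/2$. Its density differs
from \eqref{eq:reference} by a factor $|y|$ inside the integral.
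Theorem~\ref{thm:product} holds for this reference too. Multiply $F$ by
$|y|$ and renormalise. Then $c=I_{0,0}$, the term $2\log|y|$ in
\eqref{eq:ratio} becomes $3\log|y|$, and each $I_{j,k}$ in Steps 2 and 3
becomes $I_{j,k-1}$, which Lemma~\ref{lem:moments} still covers.
\end{remark}

\end{document}
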